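# Jointly Optimal Unbiased Sketches for Multi-Layer Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation can be made cheaper by passing the gradient through an unbiased random matrix of low rank at each layer. The sketch of least variance is known for a single layer, but applying it layer by layer can be worse than the best joint choice by an unbounded factor. We study the joint problem for independent sketches. For a chain of $L$ linear layers we determine the optimum exactly, for all rank budgets. It depends only on the singular values $\sigma_i$ of the end-to-end product, and for equal budgets it samples in proportion to $\sigma_i^{2/(L+1)}$. For a class of graphs with independent random Jacobians that includes all trees, we prove that a design which cannot be improved at any single layer is globally optimal, and we give an algorithm with an explicit rate. A variant with enlarged ranks applies to every computational graph. Dropping any one of our three structural hypotheses makes the problem NP-hard.

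## 1 Introduction

Backpropagation multiplies a gradient by one Jacobian after another. Bakong, Massoulié, Oyallon and Scaman (2026) reduce the cost of these vector-Jacobian products (VJPs) by inserting random matrices $R$ with $\mathbb E[R]=I$ and rank at most $r$. Their main result (Lemma 3.1 and Proposition 3.3) identifies the best $R$ for one product with a fixed Jacobian. They call it the rank-constrained sketch (RCS).

A backward pass contains many sketches, and each one amplifies the noise of those before it. Bakong et al. report that RCS does not always beat simpler rules. They conjecture that its local nature is the reason, and ask for sketches coordinated across the graph.

This paper answers that question for independent sketches and independent Jacobians. We optimize over arbitrary laws at all layers at once, with no prescribed basis. The variance is multilinear in these laws, so the problem is not convex in them. It does, however, become geodesically convex when written in terms of second moments.

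**Contributions.**
**(1)** We extend the one-layer theorem to products of any length, with any rank budgets and any unitarily invariant norm of the error covariance (Theorem 3.1). The theorem of Bakong et al. is the case of one factor and the trace norm.
**(2)** On graphs whose paths do not interfere, we characterize the jointly optimal sketches, allowing random Jacobians and losses at all nodes. We compute them to any accuracy by repeating the one-layer construction with corrected statistics (Theorem 4.1).
**(3)** On arbitrary graphs we match, to any accuracy, every design whose inclusion probabilities are at most $\theta$. The ranks grow by a factor $O(\log\frac1{1-\theta})$, and not at all for $\theta=\frac12$ (Theorem 4.2).
**(4)** We prove hardness outside our hypotheses (Theorem 5.1). In particular, the general one-layer objective of Bakong et al., with sample-dependent Jacobians, is NP-hard to approximate within $n^{1-\varepsilon}$.

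Earlier work is reviewed in Section 7. Proofs not given in the text are in the Appendix.

## 2 Sketching a Whole Backward Pass

### 2.1 Sketched Gradients on a DAG

Number the nodes of a directed acyclic graph (DAG) $0,\dots,d$ in the order of the backward pass. Node $0$ holds the seed gradient $y_0=g$, and each edge $e:i\to j$ carries a transposed Jacobian $J_e$. Both may be random, through the data sample. The sketched pass is
$$
x_j=\sum_{e:i\to j}J_e\,y_i,\qquad y_j=R_jx_j .
$$
A set $\mathcal S\subseteq\{1,\dots,d\}$ of $L$ nodes is sketched, and $R_j=I$ elsewhere. An edge can be sketched by placing a node on it.

A *design* is a family $(R_j)_{j\in\mathcal S}$ with $\mathbb E[R_j]=I$ and $\operatorname{rank}R_j\le r_j$ almost surely, for given integers $r_j\ge1$. The seed, the Jacobians and the sketches are real and have finite second moments.

The superscript $\circ$ marks quantities of the exact pass. Given weights $A_j\succeq0$, we minimize the variance $\mathcal V$, or equivalently the second moment $Q$:
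$$
\mathcal V=\sum_{j\ge1}\mathbb E\big[(y_j-y_j^\circ)^\top A_j(y_j-y_j^\circ)\big],\qquad
Q=\sum_{j\ge1}\mathbb E\big[y_j^\top A_jy_j\big]=Q^\circ+\mathcal V .
$$
Parameter gradients can be included as leaves with $A_j=I$.

**Assumption 2.1 (Independence).** (a) The sketches are independent of each other and of $(g,(J_e)_e)$. (b) The seed and the Jacobians are mutually independent.

Part (a) describes sketches whose laws are fixed from statistics before the pass. Part (b) holds in the setting of the one-layer theorem, where the Jacobians are constant and $g$ is a uniformly chosen member of the batch. With one sketch followed by one linear node, $\mathcal V$ is then the distortion minimized by Bakong et al. For nonlinear networks, (b) is a modelling assumption of the kind used in mean-field theory and Kronecker-factored methods (Schoenholz et al., 2017; Botev et al., 2017).

**Assumption 2.2 (No interference).** For any two distinct directed paths with the same endpoints, some edge $e$ with $\mathbb E[J_e]=0$ lies on exactly one of them.

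This is vacuous for chains and trees, and so for a pipeline sketched at its stage boundaries. It also holds for residual networks whose branches each contain a centered Jacobian.

### 2.2 Propagation of Second Moments

Let $\widehat K_{kj}$ be the linear map through which $y_j$ enters $y_k$. It is the sum, over paths from $j$ to $k$, of the products of the Jacobians and sketches met after $j$, with $\widehat K_{jj}=I$. Write $K_{kj}$ for the same map without sketches. Define
$$
\Gamma_j=\mathbb E[x_jx_j^\top],\qquad X_j=\mathbb E[y_jy_j^\top],\qquad H_j=\sum_{k\ge j}\mathbb E\big[\widehat K_{kj}^\top A_k\widehat K_{kj}\big].
$$
Thus $\Gamma_j$ includes the noise of earlier sketches, and $H_j$ includes the amplification by later ones. Under Assumption 2.1 we have $X_j=\mathbb E[R_j\Gamma_jR_j^\top]$, and Jensen's inequality gives $\Gamma_j\succeq\Gamma_j^\circ$ and $H_j\succeq H_j^\circ$.

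**Proposition 2.3.** *Let Assumption 2.1 hold and put $N_j=X_j-\Gamma_j$.*

*(i) On every DAG,*
$$
\Gamma_k=\Gamma_k^\circ+\sum_{j\in\mathcal S,\ j<k}\mathbb E\big[K_{kj}N_jK_{kj}^\top\big],\qquad \mathcal V=\sum_{j\in\mathcal S}\operatorname{Tr}(H_j^\circ N_j).
$$

*(ii) If Assumption 2.2 also holds, then*
$$
\Gamma_k=\sum_{e:j\to k}\mathbb E\big[J_eX_jJ_e^\top\big],\qquad
H_j=A_j+\sum_{e:j\to k}\mathbb E\big[J_e^\top R_k^\top H_kR_kJ_e\big].
$$

### 2.3 A Single Sketch

Let $T$ be invertible, and let $p\in(0,1]^n$ satisfy $\sum_ip_i\le r$. Systematic sampling (Madow, 1949) produces Bernoulli variables $z_i$ with means $p_i$ and $\sum_iz_i\le r$. We call
$$
R=T\operatorname{diag}(z_i/p_i)\,T^{-1}
$$
the *mask in the basis $T$* with probabilities $p$.

For $\Gamma,H\succ0$, write $\Gamma^{1/2}H\Gamma^{1/2}=U\operatorname{diag}(\sigma_i^2)U^\top$ with $U$ orthogonal. We denote by $\mathrm{RCS}(\Gamma,H)$ the mask in the basis $\Gamma^{1/2}U$ with $p_i=\min(1,\sigma_i/\tau)$, where $\tau$ is chosen so that $\sum_ip_i=\min(r,n)$. The one-layer theorem says that it minimizes $\mathbb E\operatorname{Tr}(HR\Gamma R^\top)$ among unbiased sketches of rank at most $r$. Bakong et al. use $H=J^\top J$.

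The next lemma describes the second moments that one sketch can produce. It is a form of the moment criterion of Liu (2026), and we prove it for completeness.

**Lemma 2.4 (Attainable second moments).**

*(i) Let $S$ have mean $M$ and rank at most $r$, and put $W=\mathbb E[SS^\top]$. Then $MM^\top\preceq W$ and $\operatorname{Tr}(W^+MM^\top)\le r$.*

*(ii) If $0\prec\Gamma\preceq X$ and $\operatorname{Tr}(X^{-1}\Gamma)\le r$, then some mask of rank at most $r$ satisfies $\mathbb E[R\Gamma R^\top]=X$.*

## 3 Optimal Cascades in Linear Settings

**Unbiased Low-Rank Approximation of a Product.** We begin with constant Jacobians along a chain.

**Theorem 3.1 (Optimal unbiased cascade).** *Let $M=M_L\cdots M_1$ be a product of matrices of any compatible sizes, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_q$. Let $S_1,\dots,S_L$ range over independent square-integrable random matrices with $\mathbb E[S_l]=M_l$ and $\operatorname{rank}S_l\le r_l$, and put $S=S_L\cdots S_1$. For every unitarily invariant norm,*
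$$
\inf\big\|\mathbb E[(S-M)(S-M)^\top]\big\|=\min_p\Big\|\operatorname{diag}\Big(\frac{\sigma_i^2}{p_{1i}\cdots p_{Li}}-\sigma_i^2\Big)\Big\|. \tag{1}
$$
*The minimum is over $p_{li}\in(0,1]$ with $\sum_{i=1}^qp_{li}\le r_l$, and the diagonal is padded with zeros. The infimum is attained if every $M_l$ has rank $q$.*

For the trace norm, the left side is the least value of $\mathbb E\|S-M\|_F^2$. A chain whose seed has second moment $\Gamma\succ0$ corresponds to $M_1=J_1\Gamma^{1/2}$ and $M_l=J_l$ for $l>1$. The optimum depends neither on the factorization of $M$ nor on the order of the budgets.

*Proof.* **Lower bound.** Put $P_l=M_L\cdots M_{l+1}$, $Z_0=I$, and
$$
Z_l=\mathbb E\big[(S_l\cdots S_1)(S_l\cdots S_1)^\top\big],\qquad W_l=P_lZ_lP_l^\top .
$$
Then $W_0=MM^\top$, and the error covariance is $W_L-W_0$. Apply Lemma 2.4(i) to $P_lS_lZ_{l-1}^{1/2}$. By independence its second moment is $W_l$, so
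$$
W_{l-1}\preceq W_l,\qquad\operatorname{Tr}(W_l^+W_{l-1})\le r_l .
$$

Let $w_{l1}\ge w_{l2}\ge\cdots$ be the eigenvalues of $W_l$, and set $p_{li}=w_{l-1,i}/w_{li}$ for $i\le q$. Weyl's monotonicity theorem gives $p_{li}\in(0,1]$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Applied on the range of $W_l$, this gives $\sum_ip_{li}\le r_l$.

By telescoping, $w_{Li}=\sigma_i^2/\prod_lp_{li}$. Mirsky's inequality $\|W_L-W_0\|\ge\|\operatorname{diag}(w_{Li}-w_{0i})\|$ now gives the bound, after the entries with $i>q$ are replaced by zero. (For these three inequalities see Bhatia, 1997.)

**Construction.** Let $M=\sum_i\sigma_iu_iv_i^\top$ be an SVD. In the input space of $M_l$, of dimension $n_l$, define
$$
a_{li}=M_{l-1}\cdots M_1v_i,\qquad E_l=M_{l-1}\cdots M_1(\ker M).
$$
The matrix $M_L\cdots M_l$ sends $a_{li}$ to $\sigma_iu_i$ and annihilates $E_l$. Hence the $a_{li}$, together with a basis of $E_l$, are linearly independent. Complete them to a basis.

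Let $R_l$ be a mask in this basis, with probability $(1-\epsilon)p_{li}$ on $a_{li}$ and $\epsilon/n_l$ on every other vector. Draw the masks independently and set $S_l=M_lR_l$. Each $R_l$ preserves $E_l$ and each line $\mathbb Ra_{li}$. Therefore
$$
S=\sum_i\sigma_i\zeta_iu_iv_i^\top,\qquad\zeta_i=\prod_l\frac{z_{li}}{(1-\epsilon)p_{li}} .
$$
The error covariance is $\sum_i\sigma_i^2\operatorname{Var}(\zeta_i)u_iu_i^\top$, and letting $\epsilon\to0$ gives (1). The minimum over $p$ exists because the objective diverges as any $p_{li}\to0$.

If every $M_l$ has rank $q$, then $\ker M_l=\ker(M_L\cdots M_l)$ contains $E_l$ and is complementary to the span of the $a_{li}$. Choose the remaining basis vectors in $\ker M_l$. They do not contribute to $S_l$, so we may omit them and take $\epsilon=0$. ∎

**Corollary 3.2 (Equal budgets).** *Let $r_l=r<q$ for all $l$. Then*
$$
\inf\mathbb E\|S-M\|_F^2=\sum_i\sigma_i^2\,(p_i^{-L}-1),\qquad p_i=\min\big\{1,(\sigma_i/\tau)^{2/(L+1)}\big\},
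$$
*where $\tau$ is chosen so that $\sum_ip_i=r$. Moreover,*
$$
m^L\le\inf\mathbb E\|S\|_F^2\le q\,m^L,\qquad m=\max\Big\{\sigma_1^{2/L},\ \frac1r\sum_i\sigma_i^{2/L}\Big\}.
$$

*Proof.* Averaging $p_{li}$ over $l$ preserves the constraints and does not decrease $\prod_lp_{li}$. It remains to minimize the convex function $\sum_i\sigma_i^2p_i^{-L}$, and the stated $p$ satisfies the KKT conditions. If this function equals $t^L$, then $p_i\ge\sigma_i^{2/L}/t$ for every $i$, which forces $t\ge m$. The feasible choice $p_i=\sigma_i^{2/L}/m$ gives the upper bound. ∎

**Repeated Layers.** Suppose all factors equal one square matrix with eigenvalues $\lambda_i$, ordered by decreasing modulus. Then $\sigma_i^{1/L}\to|\lambda_i|$ (Yamamoto, 1967), so $m\to\max\{|\lambda_1|^2,\sum_i|\lambda_i|^2/r\}$. This is the optimal growth rate that Liu (2026) found for identically distributed sketches. Theorem 3.1 gives the exact optimum at each finite depth, and shows that varying the law across layers cannot improve the rate.

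**The Price of Local Choices.** Take $\Gamma=I_2$ and $r=1$.

* Let $J_1=\operatorname{diag}(\delta,1)$ and $J_2=J_1^{-1}$. The joint optimum has variance $6$. Local RCS keeps the first coordinate with probability $\delta/(1+\delta)$ at the first layer. Its final variance is therefore at least $1/\delta$, whatever conditionally unbiased sketch follows.
* Knowing the exact downstream Jacobians is not enough. Let $L=3$ and $M=\operatorname{diag}(1,\delta)$, with square factors. Independent copies of $\mathrm{RCS}(\Gamma_l^\circ,H_l^\circ)$ sample in proportion to $\sigma_i$ and have variance at least $1/\delta$. The optimum is $(1+\sqrt\delta)^4-1-\delta^2$, which tends to $0$ with $\delta$.

## 4 Coordinated Sketches on a DAG

With random Jacobians, or losses at several nodes, there need not be a common singular basis. In this section we assume that $\Gamma_j^\circ$ and $H_j^\circ$ are positive definite for $j\in\mathcal S$. We then call the instance *nondegenerate*, and put
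$$
\mu=\min_{j\in\mathcal S}\lambda_{\min}(H_j^\circ\Gamma_j^\circ)>0 .
$$

### 4.1 First Setting: Graphs Without Interference

The *local gap* of a design at node $j$ is
$$
\delta_j=\operatorname{Tr}(H_jX_j)-\min_R\,\mathbb E\operatorname{Tr}(H_jR\,\Gamma_jR^\top),
$$
where $R$ ranges over unbiased sketches of rank at most $r_j$. It is the variance saved by replacing $R_j$ alone with $\mathrm{RCS}(\Gamma_j,H_j)$.

**Theorem 4.1 (Local optimality is global).** *Consider a nondegenerate instance under Assumptions 2.1 and 2.2.*

*(i) A design minimizes $\mathcal V$ if and only if $\delta_j=0$ for every $j\in\mathcal S$.*

*(ii) There is an optimal design in which every $R_j$ is $\mathrm{RCS}(\Gamma_j,H_j)$, for the statistics $\Gamma_j,H_j$ of that same design.*

*(iii) Start from any design, with second moment $Q_0$. At each step, pick a node of largest local gap and replace its sketch by $\mathrm{RCS}(\Gamma_j,H_j)$. If $Q^\star$ is the optimal second moment, then after $k$ steps*
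$$
Q\le Q^\star\exp\Big(\frac{256L^2D^2}{k}\Big),\qquad D=\max\{1,\log(Q_0/\mu)\}.
$$

One step consists of the two recursions of Proposition 2.3(ii) and $O(L)$ eigendecompositions. Relative accuracy $\varepsilon$ in $Q$ takes $O(L^2D^2/\varepsilon)$ steps, so the conditioning enters only through a logarithm.

*Sketch of proof.* By Lemma 2.4, a design is summarized by the tuple $(X_j)$. The matrix geometric mean of two attainable tuples is again attainable, and $\log Q$ is convex along the resulting curve. A better design therefore gives a descent direction. The one-layer optimum is smooth enough in $\Gamma$ that this descent must be visible at a single node. The full proof is in Appendix A.2.

### 4.2 Second Setting: Arbitrary Graphs

With interference the problem is NP-hard (Section 5). The next result shows that the difficulty comes from directions kept with high probability.

For $\theta\in[\frac12,1)$, call a design *$\theta$-capped* if $\Gamma_j\preceq\theta X_j$ for every $j\in\mathcal S$. For the masks of Lemma 2.4(ii), this means that all probabilities are at most $\theta$. Let $\mathcal V_\theta^\star$ be the infimum of the variance over $\theta$-capped designs with budgets $r_j$.

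Any design becomes $\theta$-capped when its sketches are multiplied by independent variables $\mathrm{Bernoulli}(\theta)/\theta$. The resulting variance is a polynomial in $1/\theta$. Hence $\mathcal V_\theta^\star$ tends to the unrestricted infimum as $\theta\to1$.

**Theorem 4.2 (Arbitrary DAGs).** *Consider a nondegenerate instance under Assumption 2.1, and put*
$$
c_\theta=\frac1{4\theta}\Big(2+\log\frac{\theta}{1-\theta}\Big).
$$
*After $k$ steps, a variant of the iteration above yields a design with ranks at most $\lceil c_\theta r_j\rceil$ and*
$$
\mathcal V\le\mathcal V_\theta^\star\exp\Big(\frac{256L^2D_\theta^2}{k}\Big),\qquad D_\theta=\max\big\{1,\ \log(\mathcal V_0/\mu)+4c_\theta\max_jr_j\big\},
$$
*where $\mathcal V_0$ is its initial variance.*

For example, $c_{1/2}=1$, $c_{0.9}<1.17$ and $c_{0.99}<1.67$. The variant uses the same bases as RCS, with a smoothed threshold rule given in Appendix A.2.

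### 4.3 Sketches That See the Batch

The matrices $H_j$ can also be combined with the realized batch, as in the algorithms of Bakong et al.

**Proposition 4.3.** *Fix a design on a nondegenerate instance under Assumption 2.1, and run the pass on i.i.d. samples. At each $j\in\mathcal S$, let $G_j$ have the incoming vectors $x_j$ as columns. Output $H_j^{-1/2}S_j$, where $S_j$ is the unbiased approximation of $H_j^{1/2}G_j$ of rank at most $r_j$ with least mean squared Frobenius error. This scheme is unbiased, and its variance per sample is at most that of the design.*

The upper bounds above therefore persist when the batch-dependent RCS is run with $H_j$ in place of $J^\top J$.

## 5 Hardness Analysis

We now remove the three structural hypotheses of Theorem 4.1 one at a time, keeping the other two.

**Theorem 5.1.**

*(i) Without Assumption 2.2, approximating $\inf\mathcal V$ or $\inf Q$ within any constant factor is NP-hard, even for nondegenerate instances with constant Jacobians.*

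*(ii) Without Assumption 2.1(b), approximating either infimum within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. This holds for one sketch of rank one in dimension $n$, followed by a diagonal $0/1$ Jacobian.*

*(iii) If the sketches may be correlated while remaining conditionally unbiased, deciding whether $\inf Q$ equals a given rational number is NP-hard under Turing reductions. This holds for a chain with two sketches of rank one.*

The Jacobians in (ii) have the form of ReLU gates. So, unless P = NP, the one-layer theorem has no efficient extension to general sample-dependent Jacobians.

## 6 Conclusion & Future Work

We determined the jointly optimal independent sketches on linear chains, characterized and computed them on graphs without interference, and gave a guarantee with enlarged ranks on all graphs. Without interference, the one-layer construction remains the right one, provided that its two input matrices account for the noise of the other sketches.

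Our optimality statements are among independent sketches, and dependent ones can do better. On a linear chain with equal budgets, for instance, a sketch that sees the batch adds no noise after the first layer. Theorem 5.1(iii) concerns only exact optimization, so approximation among dependent sketches remains open. We count exact arithmetic operations and report no experiments. How closely trained networks follow Assumption 2.1(b) is an empirical question.

## 7 Related Work

**Unbiased Low-Rank Approximation.** Sampling singular components goes back to ATOMO (Wang et al., 2018). Benzing et al. (2019) found the optimum for one matrix under a hard rank bound. Barnes et al. (2025) and Bakong et al. (2026) showed that sampling singular components attains it. Li et al. (2026) optimize a single random projection for gradient estimation.

**Products of Sketches.** The closest work is Liu (2026). It contains the moment criterion behind Lemma 2.4, the case $L=1$ of Theorem 3.1 for the operator norm, and the asymptotic growth rate for i.i.d. sketches of one fixed matrix. It also decides when that rate is attained, which we do not study. Our results concern finite depth, different layers and budgets, random Jacobians and branching graphs. Oktay et al. (2021) observed that randomized differentiation can have variance exponential in the depth. Cooijmans and Martens (2019) tune the covariance of rank-one probes in recurrent learning.

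**Techniques.** Geodesic convexity on positive definite matrices is an established tool in optimization (Sra and Hosseini, 2015). We rely on the inequality of Ando (1979) and the antisymmetric power method of Ando and Hiai (1994). Theorem 4.1(i) is analogous to the person-by-person optimality theorem for convex teams (Radner, 1962). Identity (3) below is a form of the performance difference lemma (Kakade and Langford, 2002), and Proposition 4.3 is a policy improvement argument.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.3.** (i) Put $\eta_j=(R_j-I)x_j$, so that $\mathbb E[\eta_j\eta_j^\top]=N_j$. By linearity,
$$
y_k=y_k^\circ+\sum_{j\in\mathcal S,\ j\le k}K_{kj}\eta_j ,
$$
and $x_k$ is the same expression with $j<k$. The vector $\eta_j$ is centered given the seed, all Jacobians and the earlier sketches. So all cross terms vanish in expectation. Moreover, $K_{kj}$ involves only edges downstream of $j$, while $\eta_j$ involves only edges upstream of $j$. They are therefore independent, and both formulas follow.

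(ii) Expand $x_k$ and $\widehat K_{kj}$ as sums over paths. In the product of the terms of two distinct paths, some centered $J_e$ occurs exactly once and is independent of all other factors. Such a product has mean zero. Group the remaining terms by the last edge of the path to obtain the first recursion, and by the first edge to obtain the second. ∎

**Proof of Lemma 2.4.** (i) The matrix $W-MM^\top=\mathbb E[(S-M)(S-M)^\top]$ is positive semidefinite. Put $a=\operatorname{Tr}(M^\top W^+M)$. A matrix of rank at most $r$ has trace at most $\sqrt r$ times its Frobenius norm, so
$$
a=\mathbb E\operatorname{Tr}(M^\top W^+S)\le\sqrt r\,\big(\mathbb E\|M^\top W^+S\|_F^2\big)^{1/2}=\sqrt{ra}.
$$
Hence $a\le r$.

(ii) Choose $T$ with $\Gamma=TT^\top$ and $X=T\operatorname{diag}(1/p_i)T^\top$. Then $p_i\le1$ and $\sum_ip_i=\operatorname{Tr}(X^{-1}\Gamma)\le r$. The mask in the basis $T$ has $R\Gamma R^\top=T\operatorname{diag}(z_i/p_i^2)T^\top$, whose mean is $X$. ∎

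### A.2 Proofs of Section 4

**Geometric Means.** For $A,B\succ0$ and $t\in[0,1]$, let
$$
A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},
$$
and write $\#$ for $\#_{1/2}$. This mean is monotone in both arguments and commutes with congruences. It satisfies $(aA)\#_t(bB)=a^{1-t}b^t(A\#_tB)$ for scalars $a,b>0$.

A map is *completely positive* if it has the form $Z\mapsto\sum_aK_aZK_a^\top$. Every map $Z\mapsto\mathbb E[KZK^\top]$ has this form. If such a map $\Psi$ preserves positive definiteness, Ando's inequality states that
$$
\Psi(A\#_tB)\preceq\Psi(A)\#_t\Psi(B). \tag{2}
$$
See Ando (1979) and Bhatia (2007, Chapter 4). General $t$ follows from $t=\frac12$ by bisection and continuity.

We write $\operatorname{Tr}\varphi(Z^{-1}\Gamma)$ for the sum of $\varphi$ over the eigenvalues of $Z^{-1}\Gamma$.

**Lemma A.1.** *If $\varphi$ is increasing and $s\mapsto\varphi(e^s)$ is convex, then for positive definite matrices,*
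$$
\operatorname{Tr}\varphi\big((Z\#_tZ')^{-1}(\Gamma\#_t\Gamma')\big)\le(1-t)\operatorname{Tr}\varphi(Z^{-1}\Gamma)+t\operatorname{Tr}\varphi(Z'^{-1}\Gamma').
$$

*Proof.* Let $\nu_i,\lambda_i,\lambda_i'$ be the decreasing eigenvalues of the three matrices, in order of appearance. From $\Gamma\preceq\lambda_1Z$ and $\Gamma'\preceq\lambda_1'Z'$ we get $\nu_1\le\lambda_1^{1-t}(\lambda_1')^t$.

Antisymmetric powers commute with products and with real powers of positive definite matrices, hence with $\#_t$. The same bound applied to them gives
$$
\sum_{i\le k}\log\nu_i\le\sum_{i\le k}\big((1-t)\log\lambda_i+t\log\lambda_i'\big)\quad\text{for all }k.
$$
Sums of an increasing convex function respect this weak majorization. Apply this to $\varphi(e^s)$, and then use its convexity term by term. ∎

**A Common Framework.** Both theorems follow from one descent estimate. Index the sketched nodes by $1,\dots,L$. For a tuple $Z=(Z_j)$ of positive semidefinite matrices, let
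$$
\Gamma_j(Z)=C_j+\sum_{i<j}\Psi_{ji}(Z_i),\qquad F(Z)=c+\sum_j\operatorname{Tr}(B_jZ_j).
$$
Here $c\ge0$, $B_j,C_j\succeq0$, and the $\Psi_{ji}$ are completely positive. We assume that $\Gamma_j(Z)\succ0$ and $F(Z)>0$ whenever all $Z_i\succ0$.

Each node has a set $\mathcal K_j$ of pairs of positive definite matrices. A tuple is *feasible* if $(\Gamma_j(Z),Z_j)\in\mathcal K_j$ for all $j$. A completely positive map $\Phi$ is *admissible* at $j$ if $(\Gamma,\Phi(\Gamma))\in\mathcal K_j$ for every $\Gamma\succ0$. We require three properties.

* **(K1)** If $(\Gamma,Z)\in\mathcal K_j$ and $0\prec\Gamma'\preceq a\Gamma$, then $(\Gamma',aZ)\in\mathcal K_j$.
* **(K2)** If $(\Gamma,Z)$ and $(\Gamma',Z')$ lie in $\mathcal K_j$, so does $(\Gamma\#_t\Gamma',Z\#_tZ')$.
* **(K3)** For $\Gamma,H\succ0$, the value $f_j(\Gamma,H)=\inf\{\operatorname{Tr}(HZ):(\Gamma,Z)\in\mathcal K_j\}$ is attained at $Z=\Phi(\Gamma)$ for some admissible $\Phi$.

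Admissible maps $\Phi_1,\dots,\Phi_L$ define a feasible tuple recursively by $Z_j=\Phi_j(\Gamma_j(Z))$. Write $\Gamma_j=\Gamma_j(Z)$. With $*$ denoting the adjoint, define backwards
$$
H_j=B_j+\sum_{k>j}\Psi_{kj}^*(Y_k),\qquad Y_j=\Phi_j^*(H_j).
$$
We assume $H_j\succ0$, which holds in both applications, and put $\delta_j=\operatorname{Tr}(H_jZ_j)-f_j(\Gamma_j,H_j)$.

For every tuple $\widetilde Z$,
$$
F(\widetilde Z)-F(Z)=\sum_j\Big[\operatorname{Tr}(H_j\widetilde Z_j)-\operatorname{Tr}\big(Y_j\Gamma_j(\widetilde Z)\big)\Big]. \tag{3}
$$
Indeed, both sides are affine in $\widetilde Z$, have the same linear part by the definition of $H_j$, and vanish at $Z$.

The $j$-th bracket is zero whenever $\widetilde Z_j=\Phi_j(\Gamma_j(\widetilde Z))$. So replacing $\Phi_j$ alone by the minimizer in (K3) lowers $F$ by exactly $\delta_j$. Replacing it by the zero map leaves $F$ nonnegative, which shows that
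$$
\operatorname{Tr}(H_jZ_j)\le F(Z). \tag{4}
$$

**Lemma A.2 (Descent).** *Let $Z$ come from admissible maps, and let $Z'$ be feasible. Suppose that $e^{-D}Z_j\preceq Z_j'\preceq e^DZ_j$ for all $j$, with $D\ge1$, and that $u=\log(F(Z)/F(Z'))\ge0$. Then*
$$
\sum_j\delta_j\ge\frac{u^2}{256LD^2}\,F(Z).
$$

*Proof.* Write $F=F(Z)$ and $Z_j^t=Z_j\#_tZ_j'$, where $0\le tD\le\frac14$.

*Step 1: the curve is feasible and descends.* Both $\Gamma_j(\cdot)$ and $F(\cdot)$ are completely positive maps of the block matrix $\operatorname{diag}(1,Z_1,\dots,Z_L)$. By (2),
$$
\Gamma_j(Z^t)\preceq\Gamma_j(Z)\#_t\Gamma_j(Z'),\qquad F(Z^t)\le Fe^{-tu}.
$$
By (K2) and (K1), $Z^t$ is feasible.

We also have $e^{-tD}Z_i\preceq Z_i^t\preceq e^{tD}Z_i$. Hence $\Delta_j=\Gamma_j(Z^t)-\Gamma_j$ satisfies $-\rho\Gamma_j\preceq\Delta_j\preceq\rho\Gamma_j$, with $\rho=2tD\le\frac12$.

*Step 2: the local optimum is smooth.* Fix $j$, drop the index, and write $f=f_j(\cdot,H_j)$. After congruence by $\Gamma^{-1/2}$, the matrices $\Gamma\pm\Delta$ commute. Therefore
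$$
(\Gamma+\Delta)\#(\Gamma-\Delta)\succeq\sqrt{1-\rho^2}\;\Gamma .
$$
Let $Z_\pm$ attain $f(\Gamma\pm\Delta)$. By (K2) and (K1), the pair $\big(\Gamma,(1-\rho^2)^{-1/2}(Z_+\#Z_-)\big)$ lies in $\mathcal K$. Applying (2) to $\operatorname{Tr}(H\,\cdot)$ gives
$$
2\sqrt{1-\rho^2}\,f(\Gamma)\le2\operatorname{Tr}\big(H(Z_+\#Z_-)\big)\le f(\Gamma+\Delta)+f(\Gamma-\Delta).
$$
The function $h(\Gamma')=\operatorname{Tr}(Y\Gamma')-f(\Gamma')$ is nonnegative because $\Phi$ is admissible, and $h(\Gamma)=\delta$. Using $f(\Gamma)\le F$ from (4), we obtain
$$
h(\Gamma+\Delta)\le h(\Gamma+\Delta)+h(\Gamma-\Delta)\le2\delta+2\rho^2F .
$$

*Step 3: summation.* Feasibility of $Z^t$ gives $\operatorname{Tr}(H_jZ_j^t)\ge f_j(\Gamma_j+\Delta_j,H_j)$. By (3) and Step 2,
$$
F(1-e^{-tu})\le F-F(Z^t)\le\sum_jh_j(\Gamma_j+\Delta_j)\le2\sum_j\delta_j+8Lt^2D^2F .
$$
Since $u\le D$, we may take $t=u/(32LD^2)$. Then $1-e^{-tu}\ge tu/2$, and so $2\sum_j\delta_j\ge Fu^2/(128LD^2)$. ∎

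Now repeatedly update a node of largest gap, and suppose that every iterate satisfies the comparison with $Z'$ in Lemma A.2. While $u>0$, each step lowers $u$ by at least $u^2/(256L^2D^2)$. So either $u$ becomes nonpositive, or $1/u$ grows by at least $1/(256L^2D^2)$. After $k$ steps,
$$
F\le F(Z')\exp(256L^2D^2/k). \tag{5}
$$

**Proof of Theorem 4.1.** Take $Z_j=X_j$ and $F=Q$. In Proposition 2.3(ii), eliminate the unsketched nodes, where $X_j=\Gamma_j$. This gives a system of the form above, with $\Phi_j(\Gamma)=\mathbb E[R_j\Gamma R_j^\top]$ and with the matrices $H_j\succeq H_j^\circ\succ0$ of Section 2.

Every positive definite tuple dominates a positive multiple of $(\Gamma_i^\circ)_i$, so $\Gamma_j(Z)\succ0$. Also $F(Z)>0$, since $B_L=H_L\succ0$. Let
$$
\mathcal K_j=\{(\Gamma,X):\ \Gamma\preceq X,\ \operatorname{Tr}(X^{-1}\Gamma)\le r_j\}.
$$
Property (K1) is immediate. Property (K2) follows from the monotonicity of $\#_t$ and from Lemma A.1 with $\varphi(x)=x$.

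By Lemma 2.4(i), applied to $R\Gamma^{1/2}$, every unbiased sketch of rank at most $r_j$ defines an admissible map. By Lemma 2.4(ii), every pair in $\mathcal K_j$ is produced by a mask. Hence $f_j$ is the one-layer optimum, RCS attains it, and (K3) holds. Applying Lemma 2.4(ii) node by node also shows that every feasible tuple comes from a design of masks.

(i) If some $\delta_j>0$, the design can be improved at $j$. If all gaps vanish, Lemma A.2 excludes a better design, because any two positive definite tuples are comparable for some finite $D$.

(iii) If $Q\le Q_0$, then (4) gives $\operatorname{Tr}(H_j^\circ X_j)\le Q_0$. Therefore
$$
\Gamma_j^\circ\preceq X_j\preceq Q_0(H_j^\circ)^{-1}\preceq(Q_0/\mu)\,\Gamma_j^\circ .
$$
The feasible tuples with $Q\le Q_0$ thus form a compact set, and an optimal tuple exists. Any two tuples in this set are comparable with the stated $D$, so (5) applies.

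(ii) Realize an optimal tuple by the masks of Lemma 2.4(ii), and fix $j$. Use coordinates in which $\Gamma_j=I$ and $H_j=\operatorname{diag}(\sigma_i^2)$. By (i), the matrix $P=X_j^{-1}$ minimizes $\operatorname{Tr}(H_jP^{-1})$ over $0\prec P\preceq I$ with $\operatorname{Tr}P\le r_j$. This function is strictly convex, so $P$ equals the RCS solution $\operatorname{diag}(\min(1,\sigma_i/\tau))$.

In these coordinates the mask uses an orthonormal eigenbasis of $P$. Every eigenspace of $P$ with eigenvalue below $1$ is an eigenspace of $H_j$. On the remaining eigenspace the mask is the identity in any basis. The mask is therefore $\mathrm{RCS}(\Gamma_j,H_j)$. ∎

**Proof of Theorem 4.2.** Take $Z_j=N_j$ and $F=\mathcal V$. Proposition 2.3(i) gives a system of the required form, with $C_j=\Gamma_j^\circ\succ0$ and $B_j=H_j^\circ\succ0$. In this proof, $H_j$ denotes the backward matrix of that system. Define
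$$
\varphi(x)=\begin{cases}x/(1+x),&x\le1,\\ \frac12+\frac14\log x,&x\ge1,\end{cases}
\qquad
\mathcal K_j=\{(\Gamma,N):\operatorname{Tr}\varphi(N^{-1}\Gamma)\le c_\theta r_j\}.
$$
The function $\varphi$ is increasing and concave, and $\varphi(e^s)$ is convex. Weyl's monotonicity theorem gives (K1), and Lemma A.1 gives (K2).

For $x=e^s\ge1$, the ratio of $\varphi(x)$ to $x/(1+x)$ is $(\frac12+\frac s4)(1+e^{-s})$. It equals $1$ at $s=0$ and has derivative $\frac14(1-(1+s)e^{-s})\ge0$. Hence
$$
\frac x{1+x}\le\varphi(x)\ \text{ for all }x>0,\qquad\varphi(x)\le c_\theta\,\frac x{1+x}\ \text{ for }x\le\frac\theta{1-\theta}. \tag{6}
$$

*The local update.* To check (K3), use coordinates in which $\Gamma=I$ and $H=\operatorname{diag}(\sigma_i^2)$. The constraint depends only on the eigenvalues of $N$. By the trace inequality used in Theorem 3.1, we may take $N=\operatorname{diag}(1/x_i)$.

We must then minimize $\sum_i\sigma_i^2/x_i$ subject to $\sum_i\varphi(x_i)\le c_\theta r_j$. This problem is convex in the variables $\log x_i$. Its solution is
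$$
x_i=\frac{\sigma_i}{\tau-\sigma_i}\ \text{ if }\sigma_i\le\frac\tau2,\qquad x_i=\frac{4\sigma_i^2}{\tau^2}\ \text{ otherwise},
$$
where $\tau$ makes the constraint tight.

In the same coordinates, let $\Phi(\Gamma')=\operatorname{diag}(\Gamma'_{ii}/x_i)$. For every $\Gamma'\succ0$, the matrix $\Phi(\Gamma')^{-1/2}\Gamma'\Phi(\Gamma')^{-1/2}$ has diagonal $(x_i)$. Its eigenvalues majorize its diagonal and $\varphi$ is concave, so
$$
\operatorname{Tr}\varphi\big(\Phi(\Gamma')^{-1}\Gamma'\big)\le\sum_i\varphi(x_i).
$$
Thus $\Phi$ is admissible, and (K3) holds. The algorithm starts from these maps for the pairs $(\Gamma_j^\circ,H_j^\circ)$ and repeatedly updates a node of largest gap.

*Comparison with capped designs.* In a $\theta$-capped design, $N_j\succ0$ and the eigenvalues $x_i$ of $N_j^{-1}\Gamma_j$ are at most $\theta/(1-\theta)$. By Lemma 2.4(i),
$$
\sum_i\frac{x_i}{1+x_i}=\operatorname{Tr}(X_j^{-1}\Gamma_j)\le r_j .
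$$
So its tuple $(N_j)$ is feasible, by (6).

Every feasible tuple with $F\le\mathcal V_0$ satisfies
$$
e^{-4c_\theta r_j}\,\Gamma_j^\circ\preceq N_j\preceq(\mathcal V_0/\mu)\,\Gamma_j^\circ .
$$
The lower bound follows from $\varphi(x_i)\le c_\theta r_j$, and the upper bound from $\operatorname{Tr}(H_j^\circ N_j)\le\mathcal V_0$. Hence (5) holds with $D=D_\theta$ against every capped design of variance at most $\mathcal V_0$. Against the other capped designs it holds because $F$ never increases.

*Returning to sketches.* For the final tuple, put $X_j=\Gamma_j+N_j$. By (6), $\operatorname{Tr}(X_j^{-1}\Gamma_j)\le c_\theta r_j$. Lemma 2.4(ii) gives masks of rank at most $\lceil c_\theta r_j\rceil$ for these pairs. By induction on $j$ and Proposition 2.3(i), the resulting design has exactly the moments $\Gamma_j$ and $N_j$. Its variance is therefore $F$. ∎

**Proof of Proposition 4.3.** Switch the sketched nodes from the design to the batch-dependent rule one at a time, in increasing order. When node $j$ is switched, all later nodes still use the design.

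For sample $b$, put $\eta^{(b)}=y_j^{(b)}-x_j^{(b)}$. Then $y_k^{(b)}=\bar y_k^{(b)}+\widehat K_{kj}^{(b)}\eta^{(b)}$, where $\bar y$ is the pass with node $j$ left exact. Under either rule, $\eta^{(b)}$ is centered given the data and the random seeds of the other nodes. So the switch preserves unbiasedness.

The vector $\eta^{(b)}$ is also independent of $\widehat K_{kj}^{(b)}$. The variance summed over samples is thus a term common to both rules, plus $\sum_b\mathbb E\|H_j^{1/2}\eta^{(b)}\|^2$. Given $G_j$, the new rule minimizes this sum among unbiased estimates of $G_j$ of rank at most $r_j$. Since $R_jG_j$ is one such estimate, the switch cannot increase the variance. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1(i).** We reduce from 3-SAT, assuming that no clause contains two opposite literals. Fix a rational $\epsilon\in(0,\frac12]$. The seed has identity second moment and consists of the blocks $g_C$ and $g_P$ below.

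* Each clause $C$ has a sketched node of dimension $6$, with two coordinates for each of its literals. Its input is $g_C$, its budget is $5$, and its weight is $\epsilon^2I$. Let $w$ collect the coordinates of all the vectors $y_C-g_C$.
* Each pair $P=\{a,b\}$ of coordinates belonging to opposite literals has a sketched node of dimension $2$. Its input is $x_P=\epsilon g_P+(w_a,w_b)$, its budget is $1$, and its weight is $0$.
* Each such pair also has a leaf, of weight $I$, holding $y_P-x_P$.

All inputs are fixed linear functions of earlier nodes. The instance is nondegenerate, since $\Gamma_C^\circ=I$, $H_C^\circ=\epsilon^2I$, $\Gamma_P^\circ=\epsilon^2I$ and $H_P^\circ=I$. Put $\nu_a=\mathbb E[w_a^2]$. Errors of different clauses are uncorrelated, so $\Gamma_P=\epsilon^2I+\operatorname{diag}(\nu_a,\nu_b)$.

Suppose the formula is unsatisfiable. By Theorem 3.1 with $L=1$, the six values $\nu_a$ of each clause sum to at least $6/5$. Choose in each clause a coordinate with $\nu_a\ge1/5$. Two of the chosen coordinates belong to opposite literals, since otherwise they would give a satisfying assignment. By the same theorem, the leaf of that pair has variance at least $2\sqrt{\nu_a\nu_b}$. Thus $Q\ge\mathcal V\ge2/5$ for every design.

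Suppose the formula is satisfiable, and pick one true literal in each clause. Keep the four other coordinates exactly. Keep one of the two coordinates of that literal at random, and double it. Then $\nu_a=1$ on the picked literals and $\nu_a=0$ elsewhere.

Each pair $P$ now has a coordinate with $\nu=0$. Keep that coordinate with probability $\epsilon$, and the other with probability $1-\epsilon$. Each clause contributes $8\epsilon^2\le4\epsilon$ to $Q$, and each leaf contributes at most $\epsilon+(1+\epsilon^2)\epsilon/(1-\epsilon)\le4\epsilon$. So $\mathcal V\le Q\le4L\epsilon$, and a small $\epsilon$ gives any constant gap. ∎

**Proof of Theorem 5.1(ii).** Take a graph on $n$ vertices, with adjacency matrix $E$, independence number $\alpha$ and chromatic number $\chi$. The sample is a uniform vertex $b$. Its seed is $e_b$, and its Jacobian keeps the coordinates in the closed neighborhood $N[b]$. With weight $I$ at the output,
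$$
Q=\frac1n\sum_b\sum_{a\in N[b]}\mathbb E[R_{ab}^2],\qquad\mathcal V=Q-1 .
$$

Put $w_a=|R_{aa}|$. Since $R$ has rank at most one, $R_{ab}^2+R_{ba}^2\ge2w_aw_b$. The theorem of Motzkin and Straus (1965) states that $w^\top(I+E)w\ge(\sum_aw_a)^2/\alpha$ for $w\ge0$. As $\mathbb E[w_a]\ge1$, we get $Q\ge n/\alpha$.

Conversely, choose a uniform class of an optimal coloring. Let $s$ have independent random signs on that class and zeros elsewhere. Then $R=\chi ss^\top$ is unbiased and has $Q=\chi$. Hence
$$
n/\alpha\le\inf Q\le\chi .
$$
For every $\varepsilon'>0$, it is NP-hard to distinguish graphs with $\chi\le n^{\varepsilon'}$ from graphs with $\alpha\le n^{\varepsilon'}$ (Feige and Kilian, 1998, derandomized by Zuckerman, 2007). Taking $\varepsilon'=\varepsilon/3$ proves the claim for both $Q$ and $\mathcal V$. ∎

**Proof of Theorem 5.1(iii).** Let $\mathcal C$ be the closed convex cone of matrices $\sum_kw_kw_k^\top$ with entrywise nonnegative vectors $w_k$. Weak membership in $\mathcal C$ is NP-hard (Dickinson and Gijben, 2014). So is exact membership for rational $\Sigma\succ0$, because testing $\Sigma+\delta I$ for a small $\delta$ decides weak membership.

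Given such a $\Sigma$ of size $n$, consider a chain whose seed has second moment $\Sigma^2$. Let $y_1=R_1g$ and $y_2=R_2Jy_1$, where $J$ is diagonal with independent random signs. Take $A_1=nI-\mathbf 1\mathbf 1^\top\succeq0$ and $A_2=I$. The sketches have rank at most one, are independent of $(g,J)$, and satisfy $\mathbb E[R_1]=I$ and $\mathbb E[R_2\mid R_1]=I$.

Write $S=R_1\Sigma=uv^\top$ with $\|v\|_2=1$. Given $R_1$, the input of the second sketch has second moment $\operatorname{diag}(u_a^2)$. By Theorem 3.1 and its construction, the infimum of the conditional cost at that node is $\|u\|_1^2$. Therefore
$$
\inf Q=\inf_S\ \mathbb E\Big[n\|u\|_2^2+\|u\|_1^2-(\mathbf 1^\top u)^2\Big],
$$
where $S$ ranges over random matrices of rank at most one with mean $\Sigma$.

The infimum on the right is attained. A minimizing sequence is bounded in $L^2$, so a subsequence converges in law and the limit has the same mean and rank bound. The integrand is a nonnegative continuous function of $S$, so Fatou's lemma applies.

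Since $\|u\|_2\ge|\operatorname{Tr}S|$ and $\|u\|_1\ge|\mathbf 1^\top u|$, the value is at least $n(\operatorname{Tr}\Sigma)^2$. Equality forces, almost surely, $\operatorname{Tr}S=\|u\|_2=\operatorname{Tr}\Sigma$ and a vector $u$ of constant sign. Then $S=uu^\top/\|u\|_2\in\mathcal C$, and so $\Sigma\in\mathcal C$.

Conversely, let $\Sigma=\sum_kw_kw_k^\top$ with nonzero $w_k\ge0$. Taking $S=(\operatorname{Tr}\Sigma)\,w_kw_k^\top/\|w_k\|_2^2$ with probability $\|w_k\|_2^2/\operatorname{Tr}\Sigma$ gives equality. Hence $\inf Q=n(\operatorname{Tr}\Sigma)^2$ if and only if $\Sigma\in\mathcal C$. ∎
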